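# Generic jamming of non-smooth descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the failure of subgradient-oriented descent, known so far from examples, is a generic phenomenon. For almost every linear perturbation of a tame Lipschitz function, each local minimizer is smooth, or sharp, or lies on a ridge near which every such method jams. For piecewise smooth functions we show that steepest descent with backtracking, from almost every starting point, does not converge to a critical point on a ridge of codimension one, and does not converge linearly to one on a ridge of any codimension. This holds for every Armijo constant. Within this class, Noll's strict standard model is necessary for convergence. Finally, steepest descent continued through its limit points reaches a critical point of every coercive tame function in fewer than $\omega^{n+1}$ steps.

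**Key words:** Non-smooth optimization, subgradient-oriented descent, Armijo backtracking, jamming, tame function, Verdier stratification, non-resonance.

## 1 Introduction

For a smooth function with the Kurdyka-Łojasiewicz (KL) property, bounded gradient-oriented descent sequences have finite length [1], and backtracking makes their limits critical. Noll [13] showed that these two facts separate in the non-smooth case. Finite length survives. To obtain criticality of the limit he assumes that $f$ belongs to the class $\mathscr S$ of functions with a strict standard model, and he gives a convex example outside $\mathscr S$ where the iterates *jam*, that is, converge to a non-critical point.

Such examples go back to Wolfe [15]; see also [9]. They leave open whether jamming is an accident. It might disappear for a random starting point, for slightly perturbed data, or for a small Armijo constant $\gamma$. The example in [13] uses $\gamma>0.8$. The closest analysis we know is that of Asl and Overton [2], who treat the function $a|x_1|+x_2+\dots+x_n$. There the method fails if $a$ is large relative to $\gamma$, while the Armijo condition leaves room for success if $\gamma$ is small.

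We show that none of these remedies works in general. Let $f$ be tame and put $f_v(x)=f(x)-v^\top x$. For almost every $v$, a local minimizer of $f_v$ which is neither smooth nor sharp lies on a *ridge*, a manifold of non-smoothness of dimension $m\geq1$. Our results are the following.

- Near such a minimizer, every subgradient-oriented method which does not land exactly on the ridge jams on an open cone of starting points. Steepest descent jams on all but a fraction $O(r^m)$ of the ball of radius $r$, whatever Armijo linesearch is used (Theorem 1).
- Our main result is global. If $f$ is piecewise smooth, the starting points from which backtracking converges linearly to a critical point on a ridge form a null set. For ridges of codimension one, and for proximal problems with a piecewise affine term, the whole basin of attraction is null (Theorem 2).
- Every tame piecewise smooth $f\notin\mathscr S$ of at least two variables causes jamming on an open set of perturbations and starting points (Theorem 3).
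- Jamming can be nested at most $n$ levels deep (Theorem 4).

One case remains open. For general ridges of codimension at least two, we do not exclude sublinear convergence from a set of positive measure.

The local analysis uses the Verdier projection formula of Bianchi *et al.* [3], see also [6], and a dimension count in the manner of Drusvyatskiy *et al.* [8]. Summability of the Armijo stepsizes was identified as the cause of failure for the example in [2].

The global analysis needs a different tool. Null basins are usually obtained from stable manifolds [10], and linesearches have been included by arranging that the stepsize becomes constant [12]. Here the stepsizes tend to zero, and the iteration is discontinuous at every scale. The linesearch could therefore act as a feedback which steers the iterates to the solution. We show by counting its possible decisions that it does not. Counting itineraries is familiar from piecewise isometries [5], and excluding resonant parameters by the Borel-Cantelli lemma is classical in dynamics.

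Sections 2 to 5 contain the local theory, and sections 6 to 9 the global result. Section 10 concerns the class $\mathscr S$, and section 11 the continuation beyond a jam.

## 2 Tame functions

We call $f:\mathbb R^n\to\mathbb R$ *tame* if it is locally Lipschitz and definable in an o-minimal structure on the real field. We use the dimension theory of definable sets [14]. The Clarke subdifferential is $\partial f$, the Clarke derivative is $f^\circ$, and $x$ is *critical* if $0\in\partial f(x)$.

By [3, Theorem 1], there is a finite stratification of $\mathbb R^n$ into definable $C^2$ manifolds, on each of which $f$ is $C^2$, with the following property. If $M$ is a stratum and $y\in M$, there is $C$ such that

$$\|\Pi_y g-\nabla_Mf(y)\|\le C\|x-y\|\qquad\text{for } x\notin M \text{ near } y,\ g\in\partial f(x).\tag{1}$$

Here $\Pi_y$ is the orthogonal projection onto $T_yM$, and $\nabla_M f$ is the gradient of $f|_M$. Taking limits and convex hulls gives

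$$\Pi_y\,\partial f(y)=\{\nabla_Mf(y)\}.\tag{2}$$

We fix this stratification, which serves for all the *tilts* $f_v$ at once. Let $\Omega$ be the union of the open strata, and let $Z=\mathbb R^n\setminus\Omega$, a null set. By (2), the part of the graph of $\partial f$ over $M$ lies in the $n$-dimensional $C^1$ manifold

$$\mathcal N_M=\{(y,v):y\in M,\ \Pi_yv=\nabla_Mf(y)\}.$$

Tame functions satisfy the strong KL-inequality [4]. We use its uniform version, obtained by a covering argument as in [13]. For compact $Q$ and $c\in\mathbb R$, there are $\epsilon>0$ and a continuous increasing concave $\kappa:[0,\epsilon]\to[0,\infty)$, of class $C^1$ on $(0,\epsilon)$ and with $\kappa(0)=0$, such that

$$\kappa'(f(x)-c)\operatorname{dist}(0,\partial f(x))\ge1\qquad\text{for } x\in Q,\ c<f(x)<c+\epsilon.\tag{3}$$

## 3 Armijo sequences

**Definition 1.** *Let $0<\gamma<1$ and $K\ge1$. An Armijo sequence for $f$ is a sequence satisfying*

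$$x_{j+1}=x_j-t_jH_jg_j,\qquad f(x_{j+1})\le f(x_j)-\gamma t_j\,g_j^\top H_jg_j,$$

*where $t_j>0$, $g_j\in\partial f(x_j)$, and the symmetric matrices $H_j$ satisfy $I\preceq H_j\preceq KI$.*

After rescaling the metrics, the serious iterates of the subgradient-oriented method of [13] form an Armijo sequence. Since $\|H_jg_j\|^2\le Kg_j^\top H_jg_j$ and $g_j^\top H_jg_j\ge\|g_j\|^2$, we have

$$\gamma\|g_j\|\,\|x_{j+1}-x_j\|\le\sqrt K\,\big(f(x_j)-f(x_{j+1})\big).\tag{4}$$

Together with (3), this gives the known fact that bounded Armijo sequences for tame functions converge [1, 13]. The standard example, with $K=1$, is the following.

> **Algorithm 1. Steepest descent with backtracking for $f_v$.**
>
> **Parameters:** $0<\gamma<1$, $0<\theta<1$, $\bar t>0$.
>
> 1. **Direction.** At the current iterate $x$, let $g(x)$ be the shortest element of $\partial f_v(x)$.
> 2. **Backtracking.** Let $t(x)$ be the largest $t\in\{\bar t,\theta\bar t,\theta^2\bar t,\dots\}$ with $f_v(x-tg(x))\le f_v(x)-\gamma t\|g(x)\|^2$.
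> 3. **Update.** Move to $\Phi(x)=x-t(x)g(x)$ and repeat.

Step 2 terminates because $f_v^\circ(x,-g(x))=-\|g(x)\|^2$. We call $x_j=\Phi^j(x_0)$ the *run* from $x_0$. The next lemma is of a standard type; compare [12].

**Lemma 1.** *Let $f$ be tame and fix $\theta$. For all $\bar t$ outside a countable set, and for all $v$ and $\gamma$, preimages of null sets under $\Phi$ are null. In particular, almost every run stays in $\Omega$.*

**Proof:** Each point of $\Omega$ belongs to at most $n$ of the sets $\{x\in\Omega:\det(I-t\nabla^2f(x))=0\}$, $t>0$. So only countably many of them have positive measure. Exclude those $\bar t$ for which some $\theta^k\bar t$ is one of these values. Then each map $x\mapsto x-\theta^k\bar t\,\nabla f_v(x)$ is a local diffeomorphism on an open set of full measure, and pulls null sets back to null sets. At every point of $\Omega$, $\Phi$ agrees with one of these maps. □

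We call such a value $\bar t$ *admissible*.

## 4 Ridge points

**Definition 2.** *A critical point $x^*$ of $f_v$ is a ridge point if its stratum $M$ satisfies $0<\dim M<n$. We then write $\Pi=\Pi_{x^*}$. A local minimizer $x^*$ is sharp if $f_v(x)\ge f_v(x^*)+c\|x-x^*\|$ near $x^*$ for some $c>0$.*

**Proposition 1.** *Let $f$ be tame. For $v$ outside a null set $V_0$, the function $f_v$ has finitely many critical points, and the following hold.*

1. *Every local minimizer lies in $\Omega$, or is sharp, or is a ridge point.*
2. *Every ridge point $x^*$ has a neighborhood $U$ and constants $\eta,C>0$ such that, for $x\in U\setminus M$ and $g\in\partial f_v(x)$,*

$$\|g\|\ge\eta,\qquad\|\Pi g\|\le C\|x-x^*\|,\tag{5}$$

$$f_v(x)-f_v(x^*)\le C\big(\operatorname{dist}(x,M)+\|x-x^*\|^2\big).\tag{6}$$

**Proof:** 1) For a stratum $S$, let $W_S=\{(x,g):x\in S,\ g\in\partial f(x)\}$. This definable set lies in $\mathcal N_S$, so its dimension is at most $n$. Hence for almost every $v$ only finitely many $x$ satisfy $(x,v)\in W_S$. Moreover, $\overline{W_S}\setminus W_S$ has dimension less than $n$, so for almost every $v$ it contains no pair $(x,v)$. Put the exceptional $v$, for all $S$, into $V_0$.

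2) If the first inequality in (5) failed for all $U$ and $\eta$, then $(x^*,v)\in\overline{W_S}\setminus W_S$ for some $S\ne M$, which is excluded. By (2) we have $\nabla_Mf_v(x^*)=0$, so the second inequality is (1). It also follows that $f_v(y)-f_v(x^*)=O(\|y-x^*\|^2)$ for $y\in M$. Choosing $y\in M$ nearest to $x$ gives (6).

3) Let $x^*$ be one of the finitely many points in strata of dimension zero. The set of $v$ for which $x^*$ is a local minimizer of $f_v$ is convex. Add its boundary, a null set, to $V_0$. If $v$ lies in its interior, then for small $c>0$ the point $x^*$ locally minimizes all $f_{v\pm ce_i}$, where $e_i$ are the coordinate vectors. Thus $f_v(x)-f_v(x^*)\ge c\|x-x^*\|_\infty$ near $x^*$. □

Ridge points are common. A generic solution of an $\ell_1$-regularized smooth tame problem is one as soon as it has both zero and non-zero entries.

## 5 Jamming near a ridge

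**Theorem 1.** *Let $f$ be tame, $v\notin V_0$, and let $x^*$ be a ridge point of $f_v$. Fix $\gamma$. There are a ball $U$ around $x^*$ and a constant $C$, independent of $K$, such that every Armijo sequence for $f_v$ in $U\setminus M$ with $f_v(x_j)\ge f_v(x^*)$ for all $j$ converges. Its limit $x_\infty$ satisfies*

$$\|x_\infty-x_0\|\le C\sqrt K\,\big(\operatorname{dist}(x_0,M)+\|x_0-x^*\|^2\big).\tag{7}$$

*If $K=1$, then in addition*

$$\sum_jt_j\le C\|x_0-x^*\|,\qquad\|\Pi(x_\infty-x_0)\|\le C\|x_0-x^*\|^2.\tag{8}$$

**Proof:** Put $e_0=f_v(x_0)-f_v(x^*)$. By (4) and (5),

$$\sum_j\|x_{j+1}-x_j\|\le\sqrt K\,e_0/(\gamma\eta).\tag{9}$$

With (6) this gives (7). If $K=1$, the Armijo condition gives $\sum_j t_j\le e_0/(\gamma\eta^2)$. Since $e_0=O(\|x_0-x^*\|)$, this is the first part of (8), and (9) shows that $\|x_j-x^*\|=O(\|x_0-x^*\|)$ uniformly in $j$. Now use $\|\Pi(x_\infty-x_0)\|\le\sum_j t_j\|\Pi g_j\|$ and (5). □

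The condition on the values holds if the sequence converges to $x^*$. It also holds, for small $U$, if $x^*$ is a local minimizer.

**Corollary 1.** *Suppose in addition that $x^*$ is a local minimizer. Let $m=\dim M$, take $U$ small, and consider Armijo sequences in $U\setminus M$.*

1. *For every $K$ there is $c>0$ such that all sequences with $\|x_0-x^*\|<c$ and $\operatorname{dist}(x_0,M)<c\|x_0-x^*\|$ jam.*
2. *For $K=1$, the starting points in the ball $\mathbb B(x^*,r)$ which admit a sequence that does not jam fill a fraction $O(r^m)$ of its volume.*

**Proof:** We may assume that $x^*$ is the only critical point in $\overline U$. For $c=1/(3C\sqrt K)$, estimate (7) gives $x_\infty\ne x^*$. If $K=1$ and $x_\infty=x^*$, then (8) gives $\|\Pi(x_0-x^*)\|\le Cr^2$. □

For convex $f$, sequences starting close to $x^*$ stay in $U$ automatically.

**Remark 1.** Allow condition numbers $K_j$ which vary with $j$, and put $e_j=f_v(x_j)-f_v(x^*)$. Suppose $x_j\to x^*$ outside $M$. If $K_je_j\to0$, summing (4) gives $\|x_j-x^*\|=o(\sqrt{e_j})$. By (6), a method which follows the ridge, in the sense that $\operatorname{dist}(x_j,M)=O(\|x_j-x^*\|^2)$ along a subsequence, must therefore have $\limsup K_je_j>0$. For such methods, ill-conditioning like that observed for BFGS in [11] is unavoidable.

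## 6 Piecewise smooth functions

By (8), a run which converges to $x^*$ outside $M$ ends up in the cusp $\|\Pi(x-x^*)\|\le C\|x-x^*\|^2$. This cusp has positive volume, so more is needed to obtain a null basin.

**Definition 3.** *A continuous $f$ is piecewise smooth at $\bar x$ if there are $C^{1,1}$ functions $f_1,\dots,f_N$ with $f_i(\bar x)=f(\bar x)$ and pairwise distinct gradients $G_i=\nabla f_i(\bar x)$, such that $f(x)\in\{f_1(x),\dots,f_N(x)\}$ near $\bar x$.*

Examples are sums of a $C^2$ function and a continuous piecewise affine function, and finite maxima of $C^2$ functions with distinct active gradients. The property is invariant under tilts.

Let $f$ also be tame. Each $x\in\Omega$ near $\bar x$ has a unique index $i(x)$ with

$$f(x)=f_{i(x)}(x),\qquad\nabla f(x)=\nabla f_{i(x)}(x).$$

Indeed, in each direction the derivative of $f$ agrees with that of an active piece, and $\mathbb R^n$ is not a finite union of proper subspaces.

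Let $\Gamma(\bar x)$ be the set of limits of $\nabla f(x)$ as $x\to\bar x$ in $\Omega$. Since $\Omega$ is dense, pieces with $G_i\notin\Gamma(\bar x)$ can be discarded. We always do so, and then $\Gamma(\bar x)=\{G_1,\dots,G_N\}\subset\partial f(\bar x)$.

**Lemma 2.** *Let $f_v$ be tame and piecewise smooth at $\bar x$, with pieces $f_i$. There is $C$ such that, for $x\in\Omega$ with $\|x-\bar x\|$ and $t(x)$ small enough,*

$$|f_b(x)-f_{i(x)}(x)|\le C\,t(x)\qquad\text{for some } b\ne i(x).$$

**Proof:** Let $a=i(x)$, and let $B$ be a Lipschitz constant of the $\nabla f_i$. For small $\tau$ with $B\tau\le2(1-\gamma)$, the descent lemma gives

$$f_a(x-\tau\nabla f_a(x))\le f_a(x)-\gamma\tau\|\nabla f_a(x)\|^2.\tag{10}$$

The stepsize $\tau=t(x)/\theta$ was rejected. Hence $f_v\neq f_a$ at $y=x-\tau\nabla f_a(x)$. At the last point of $[x,y]$ where $f_v=f_a$, some other piece $f_b$ is active as well. This point is within $O(\tau)$ of $x$. □

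## 7 Non-resonance

We need to know that a run cannot meet two close decisions of the same kind in quick succession. This is an arithmetic condition on the tilt.

Fix $\gamma$, $\theta$ and a finite set $\Gamma=\{G_1,\dots,G_N\}$. A *word* $w$ of length $L$ consists of indices $a\ne b$, indices $i_1,\dots,i_L$, and numbers $s_1,\dots,s_L,\tau,\tau'\in\{0,1,\theta,\theta^2,\dots\}$ such that

$$\tau\in\{0,s_1\},\qquad\max\{s_1,\dots,s_L,\tau'\}=1.$$

Writing $g_i=G_i-v$, we attach to it the polynomial

$$P_w(v)=(g_a-g_b)^\top\sum_{l=1}^Ls_l\,g_{i_l}+(\tau'-\tau)\big(\gamma\|g_a\|^2-g_a^\top g_b\big).$$

We call $v$ *non-resonant* for $\Gamma$ if, for all sufficiently large $L$,

$$|P_w(v)|\ge e^{-L^2}\qquad\text{for every word } w \text{ of length } L.\tag{11}$$

**Lemma 3.** *Let $f$ be tame. Almost every $v$ is non-resonant for $\Gamma(x^*)$ at every ridge point $x^*$ of $f_v$ where $\Gamma(x^*)$ is finite.*

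**Proof:** 1) Fix $\Gamma$, an affine subspace $V$ whose direction space contains all $G_b-G_a$, and a ball $V'\subset V$. We show that almost every $v\in V'$ is non-resonant. Constants below do not depend on the word.

Let $w$ be a word, and put $d=G_b-G_a$ and $S=\sum_l s_l$. Since $\tau\le S$, we have $S+|\tau'-\tau|\ge1$. For $v_0\in V'$, write $P_w(v_0+\xi d)=p_2\xi^2+p_1\xi+p_0$. Then

$$p_2=-(1-\gamma)\|d\|^2(\tau'-\tau),\qquad p_1=S\|d\|^2+O(|\tau'-\tau|).$$

So $\max\{|p_1|,|p_2|\}$ is bounded away from zero. On a fixed bounded interval, such a polynomial has modulus at most $\epsilon\le1$ on a set of length $O(\sqrt\epsilon)$. By Fubini's theorem, $\{v\in V':|P_w(v)|\le\epsilon\}$ has measure $O(\sqrt\epsilon)$ in $V$.

2) In a word of length $L$, replace all numbers smaller than $e^{-L^2}$ by $0$. The result is again a word, and $P_w$ changes by $O(Le^{-L^2})$ on $V'$. There are at most $(CL^2)^{L+2}$ such truncated words. Hence (11) fails on a subset of $V'$ of measure at most

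$$C\,(CL^2)^{L+2}\sqrt L\,e^{-L^2/2}.$$

This is summable in $L$, and the Borel-Cantelli lemma proves the claim of part 1).

3) Let $M$ be a stratum with $0<\dim M<n$. Let $R$ be the set of $(x,v)\in\mathcal N_M$ for which $\Gamma(x)$ is finite and $v$ is resonant for $\Gamma(x)$. It is obtained from definable sets by countable unions and intersections, so it is Borel. By (2), the fiber of $\mathcal N_M$ over $x$ is an affine subspace as in part 1). By Fubini's theorem, $R$ is null in $\mathcal N_M$. As $\dim\mathcal N_M=n$, its image under $(x,v)\mapsto v$ is null in $\mathbb R^n$. Finally, a critical point $x^*\in M$ of $f_v$ satisfies $(x^*,v)\in\mathcal N_M$. □

## 8 Almost sure failure

A run converges *linearly* to $x^*$ if $\|x_j-x^*\|=O(q^j)$ for some $q<1$.

**Theorem 2.** *Let $f$ be tame, let $\gamma,\theta\in(0,1)$, and let $\bar t$ be admissible. For almost every $v$, the following hold for Algorithm 1 at every ridge point $x^*$ of $f_v$ where $f$ is piecewise smooth.*

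1. *The starting points whose run converges linearly to $x^*$ form a null set.*
2. *If the ridge has codimension one, the starting points whose run converges to $x^*$ form a null set.*
3. *The conclusion of item 2 holds in every codimension if $f=h+\frac\mu2\|\cdot\|^2$ with $h$ continuous and piecewise affine.*

**Proof:** 1) *Setting.* Let $v\notin V_0$ be as in Lemma 3. We assume $x^*=0$ and $f_v(0)=0$. We write $f$ for $f_v$ and $f_i$ for its pieces, and put $g_i=\nabla f_i(0)=G_i-v$. Let $B$ be a Lipschitz constant of the $\nabla f_i$.

Fix $q\in(0,1)$ and a small $\rho>0$. Let $E$ be the set of $x_0$ whose run stays in $\Omega$ and satisfies $\|x_j\|\le\rho q^j$ for all $j\ge0$. A run in $\Omega$ which converges linearly to $0$ enters such a set for some rational $q$. By Lemma 1, item 1 follows once we show $|E|=0$, where $|\cdot|$ is outer Lebesgue measure.

For a run from $E$ put $i_j=i(x_j)$ and $t_j=t(x_j)$. We call $(i_j,t_j)$ its *symbol* at time $j$. By (5), $t_j\le2\rho q^j/\eta$. We take $\rho$ so small that $B\sum_j t_j\le\frac12$, that (5), (10) and Lemma 2 apply, and that the pieces represent $f$ at all points used below.

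The map $x\mapsto x-t\nabla f_i(x)$ changes distances by a factor between $1-Bt$ and $1+Bt$. So if all points of a set $F\subset E$ share their first $j$ symbols, $\Phi^j$ changes distances in $F$ by a factor between $\frac12$ and $2$. In particular,

$$|F|\le2^n|\Phi^j(F)|.\tag{12}$$

Let $L$ be a large integer and $J=\lfloor L^{5/2}\rfloor$. The letter $C$ denotes constants independent of $L$ and of the run.

2) *Early short steps are rare.* Let $E'$ be the set of $x_0\in E$ with $t_j<e^{-L^3}$ for some $j<J$. Consider the first such $j$. There are at most $(CL^3)^j$ possibilities for the earlier symbols. By Lemma 2, $x_j$ lies in one of the sets $\{\|x\|\le\rho:|f_b(x)-f_a(x)|\le Ce^{-L^3}\}$ with $a\ne b$. Since $g_a\neq g_b$, these have measure $O(e^{-L^3})$. By (12),

$$|E'|\le CJ\,(CL^3)^J\,e^{-L^3},\tag{13}$$

which tends to $0$ as $L\to\infty$.

3) *Choice of a resolution.* Consider the $L$ numbers

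$$\delta=\exp(-L^3-2kL^2),\qquad k=1,\dots,L.$$

The windows $[\delta,\delta e^{2L^2})$ are disjoint and contained in $[e^{-3L^3},e^{-L^3})$. Stepsizes $t_j\ge e^{-3L^3}$ occur only at times $j\le CL^3$. Hence, for each run from $E$, some window contains $t_j$ for at most $CL^2$ times $j$. We assign to the run one such $\delta$ and call it its *resolution*.

4) *Close decisions are rare.* For $a\ne b$ put

$$A_{ab}(x,\tau)=f_b\big(x-\tau\nabla f_a(x)\big)-f_a(x)+\gamma\tau\|\nabla f_a(x)\|^2.$$

For $\tau=0$ this is the gap between two pieces. For $\tau>0$ it is the residual of the Armijo test for a step from piece $a$ to piece $b$. For small $r$, on the set $\|x\|\le r$, $0\le\tau\le r$, differentiation almost everywhere shows that

$$A_{ab}(x,\tau)=(g_b-g_a)^\top x+\tau\big(\gamma\|g_a\|^2-g_a^\top g_b\big)+R_{ab}(x,\tau),\tag{14}$$

where $R_{ab}$ is Lipschitz with constant $Cr$.

For a run of resolution $\delta$, call the time $j$ *marked* if $t_j\ge\delta$ and

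$$|A_{ab}(x_j,\tau)|\le L^4\delta\qquad\text{for } a=i_j, \text{ some } b\ne a, \text{ and some } \tau\in\{0,t_j\}.\tag{15}$$

We claim that at most $CL^2$ times are marked.

By part 3), we may disregard the times with $t_j<\delta e^{2L^2}$. We may also disregard the $O(L^2)$ times with $q^j>e^{-2L^2}$. Suppose that two remaining marked times $j<j'\le j+L$ satisfy (15) with the same pair $(a,b)$, and with values $\tau$ and $\tau'$. Put

$$\sigma=\max\{t_j,\dots,t_{j'-1},\tau'\}\ge\delta e^{2L^2}.$$

Divide $t_j,\dots,t_{j'-1},\tau,\tau'$ by $\sigma$ and pad with zeros. With the indices $a,b,i_j,\dots,i_{j'-1}$, this gives a word $w$ of length $L$. Moreover,

$$x_{j'}-x_j=-\sum_{l=j}^{j'-1}t_l\,g_{i_l}+O(q^jL\sigma).$$

Using (14) with $r=Cq^j$, we obtain

$$A_{ab}(x_{j'},\tau')-A_{ab}(x_j,\tau)=\sigma P_w(v)+O(q^jL\sigma).$$

By (15), $|P_w(v)|\le(2L^4+CL)e^{-2L^2}$. For large $L$ this contradicts (11).

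So the remaining marked times belonging to one pair $(a,b)$ are more than $L$ apart. All of them are at most $CL^3$, and the claim follows.

The *record* of a run is the list of its marked times with their symbols. Each entry has at most $CL^6$ possible values. For each $\delta$, the number of records is therefore at most

$$\exp(CL^2\log L).\tag{16}$$

5) *The record determines the long steps.* For each $\delta$, partition $\mathbb R^n$ into cubes of side $\delta$. Let $x_0,x_0'\in E$ have the same resolution $\delta$, lie in the same cube, and have the same record. Put $D_j=x_j-x_j'$. We claim that at every time $j$,

$$\text{the two symbols agree, or}\quad t_j,t_j'<\delta.\tag{17}$$

Assume (17) for all $l<j$. In the first case $\|D_{l+1}\|\le(1+Bt_l)\|D_l\|$. In the second case $\|D_{l+1}\|\le\|D_l\|+C\min\{\delta,q^l\}$. Since $\sum_l\min\{\delta,q^l\}\le CL^3\delta$, we get

$$\|D_j\|\le CL^3\delta,\tag{18}$$

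with $C$ independent of $j$.

To prove (17) at time $j$, we may assume by symmetry that $t_j\ge t_j'$ and $t_j\ge\delta$. If $j$ is marked, the symbols agree because the records do.

Otherwise let $a=i_j$. As (15) fails for $\tau=0$, we have $|f_b(x_j)-f(x_j)|>L^4\delta$ for all $b\ne a$. By (18), for large $L$ no such piece is active at $x_j'$. Hence $i_j'=a$.

Now consider the function

$$A(x)=f\big(x-t_j\nabla f_a(x)\big)-f_a(x)+\gamma t_j\|\nabla f_a(x)\|^2,$$

which is Lipschitz with a uniform constant. Acceptance of $t_j$ at $x_j$ means $A(x_j)\le0$, so $A(x_j')\le CL^3\delta$. Let $b$ be a piece active at $x_j'-t_j\nabla f_a(x_j')$. If $b=a$, then $A(x_j')\le0$ by (10). If $b\ne a$, then failure of (15) for $\tau=t_j$ gives

$$|A(x_j')|=|A_{ab}(x_j',t_j)|\ge(L^4-CL^3)\delta,$$

which for large $L$ forces $A(x_j')<0$. In both cases $t_j$ passes the Armijo test at $x_j'$. Backtracking selects the largest stepsize which passes, so $t_j'=t_j$. This proves (17) and (18) for all $j$.

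6) *Runs with the same record fill a thin set.* Let $F$ be the set of points of $E\setminus E'$ with a given resolution $\delta$, a given cube, and a given record. For $j<J$ their stepsizes exceed $\delta$, so by (17) they share their first $J$ symbols. For any two of them, $\|D_J\|\le2\sqrt n\,\delta$.

The component of $D_J$ along the ridge is much smaller. If the symbols agree at time $j$, then

$$\|\Pi(D_{j+1}-D_j)\|\le Bt_j\|D_j\|\le CL^3\delta q^j.$$

If $t_j,t_j'<\delta$, then by (5),

$$\|\Pi(D_{j+1}-D_j)\|\le\delta\big(\|\Pi\nabla f(x_j)\|+\|\Pi\nabla f(x_j')\|\big)\le C\delta q^j.$$

Both runs converge to $0$, so $D_j\to0$. Summing over $j\ge J$ gives $\|\Pi D_J\|\le CL^3\delta q^J$.

Since $\dim M\ge1$, the set $\Phi^J(F)$ has width at most $CL^3\delta q^J$ in one direction, and its diameter is at most $C\delta$. By (12),

$$|F|\le CL^3q^J\delta^n.$$

There are $L$ resolutions. For each of them, at most $C\delta^{-n}$ cubes meet $E$, and the number of records is bounded by (16). Therefore

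$$|E\setminus E'|\le CL^4\exp(CL^2\log L)\,q^J.$$

As $J=\lfloor L^{5/2}\rfloor$, this tends to $0$. Together with (13) we get $|E|=0$, which proves item 1.

7) *Codimension one.* By Lemma 1 and item 1, it suffices to show that a run in $\Omega$ which converges to $0$ does so linearly. Apply Theorem 1 to its tails. For large $j$, (8) and (9) give

$$t_j\to0,\qquad\|\Pi x_j\|\le C\|x_j\|^2,\qquad\|x_j\|\le Cf(x_j).$$

By (2), each $g_b-g_a$ with $a\neq b$ is a non-zero multiple of the normal to $M$ at $0$. Hence $|f_b(x_j)-f_a(x_j)|\ge c\|x_j\|$ for large $j$ and some $c>0$. Lemma 2 gives $t_j\ge c'\|x_j\|$, and so

$$f(x_j)-f(x_{j+1})\ge\gamma\eta^2c'\|x_j\|\ge c''f(x_j)$$

with $c',c''>0$. Thus $f(x_j)$, and with it $\|x_j\|$, tends to $0$ linearly.

8) *Item 3.* Here $\nabla f_i(x)=g_i+\mu x$, and $\Pi g_i=0$ by (2). A run in $\Omega$ which converges to $0$ therefore satisfies $\Pi x_{j+1}=(1-\mu t_j)\Pi x_j$ for large $j$. Since $\sum_j t_j<\infty$, this forces $\Pi x_j=0$ for large $j$. The kernel of $\Pi$ is a null set, and Lemma 1 completes the proof. □

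## 9 Consequences and comments

**Corollary 2.** *Let $f$ be tame, strongly convex and everywhere piecewise smooth, and let $\bar t$ be admissible. For almost every $v$ the following holds. If the minimizer of $f_v$ is neither sharp nor a point of smoothness, then almost every run of Algorithm 1 jams or converges sublinearly. Almost every run jams if, in addition, $n=2$, or if $f=h+\frac\mu2\|\cdot\|^2$ with $h$ piecewise affine.*

**Proof:** Runs are bounded, hence convergent. The minimizer is the only critical point, and it is a ridge point by Proposition 1. Apply Theorem 2. □

The last case covers $\min_x h(x)+\frac12\|x-y\|^2$ with $h$ convex and polyhedral, for almost every datum $y$. Anisotropic total variation denoising is an example.

**Remark 2.** Sharp minimizers have to be excepted. For $f(x)=|x|$ we have $t(x)\ge\theta|x|$ near $0$, so every run converges linearly to $0$.

**Remark 3.** Some values of $\bar t$ have to be excluded as well. Take $f(u,w)=|u|+\frac12w^2$, $\bar t=1$, $\gamma\le\frac12$ and a small tilt. From any point with $u>2$ the unit step is accepted and puts $w$ at its optimal value. The run then converges to the minimizer, which is a ridge point.

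**Remark 4.** Ridge minimizers are not hard for first-order methods as such. Davis and Jiang [7] obtain local nearly linear convergence at typical minimizers of tame functions, using directions which combine subgradients from different points. The obstruction comes from combining sufficient decrease with a bounded angle to a subgradient at the current iterate.

## 10 Necessity of the strict standard model

Following [13], $f\in\mathscr S$ means that for all $\bar x$ and $\epsilon>0$,

$$f(y)\le f(x)+f^\circ(x,y-x)+\epsilon\|y-x\|\qquad\text{for } x,y \text{ near } \bar x.$$

This class is invariant under tilts. For tame $f\in\mathscr S$ with a bounded initial level set, the method of [13] converges to a critical point. Here is a converse.

**Theorem 3.** *Let $n\ge2$, and let $f\notin\mathscr S$ be tame and everywhere piecewise smooth. For all $\gamma$ and $K$ there are non-empty open sets $V,X\subset\mathbb R^n$ and $r>0$ with the following property. For $v\in V$, every Armijo sequence for $f_v$ which starts in $X$, stays in $\Omega$, and takes steps of length at most $r$, jams.*

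By Lemma 1, this applies to almost every run of Algorithm 1 from $X$ if $\bar t$ is small and admissible.

**Proof:** 1) We first find a point $z$ near which $f=\max\{f_1,f_2\}$, with $f_1,f_2$ of class $C^{1,1}$, $f_1(z)=f_2(z)$ and $\nabla f_1(z)\ne\nabla f_2(z)$.

Suppose there is none. Let $U$ be a ball on which $f$ is represented by pieces whose gradients are pairwise distinct and $B$-Lipschitz. Let $Z'$ be the union of the strata of dimension at most $n-2$.

The index $i(x)$ is locally constant on $U\cap\Omega$. Near a point of a stratum of dimension $n-1$, the function $f$ therefore equals one piece on each side. So it is a single piece there, or the minimum or the maximum of two pieces, and the maximum is excluded. Thus $f-\frac B2\|\cdot\|^2$ is concave near every point of $U\setminus Z'$, and hence on every segment in $U$ which misses $Z'$.

The pairs of endpoints of the other segments form a set of dimension at most $2n-1$. By continuity, $f-\frac B2\|\cdot\|^2$ is concave on $U$. This gives

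$$f(y)\le f(x)+f^\circ(x,y-x)+\tfrac B2\|y-x\|^2\qquad\text{on } U.$$

Every point has such a neighborhood $U$, so $f\in\mathscr S$, a contradiction.

2) Put $f_0=\frac12(f_1+f_2)$, $d=\frac12(\nabla f_1(z)-\nabla f_2(z))$, $\eta=\frac12\|d\|$, $\beta=\sqrt K/(\gamma\eta)$ and $\epsilon=1/(8\beta)$. Choose a unit vector $e\perp d$ and let $\bar v=\nabla f_0(z)+\epsilon e$. Then $\partial f_{\bar v}(z)=[-d,d]-\epsilon e$ does not contain $0$.

Choose $r>0$ and a bounded neighborhood $V$ of $\bar v$ such that, for $v\in V$, the closed ball $\mathbb B(z,2r)$ contains no critical point of $f_v$, and on this ball

$$f=\max\{f_1,f_2\},\qquad\|\nabla f_0-v\|\le2\epsilon,\qquad\|\nabla f_i-v\|\ge\eta\quad(i=1,2).$$

As $f\ge f_0$, we have $f_v\ge f_v(z)-4\epsilon r$ there.

Suppose $x_0,\dots,x_j\in\mathbb B(z,r)$. Then $x_{j+1}\in\mathbb B(z,2r)$, and (4) gives

$$\sum_{l\le j}\|x_{l+1}-x_l\|\le\beta\big(f_v(x_0)-f_v(z)\big)+\frac r2.$$

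If $X$ is a small enough neighborhood of $z$, this yields $x_{j+1}\in\mathbb B(z,r)$. By induction the sequence stays in this ball and has finite length. Its limit is not critical. □

## 11 Beyond the jam

At the limit of a jammed run, Algorithm 1 can be started again. This defines a sequence indexed by ordinals, with $x_{\alpha+1}=\Phi(x_\alpha)$, and $x_\lambda=\lim_{\alpha<\lambda}x_\alpha$ at limit ordinals $\lambda$. No tilt is needed here, so we take $v=0$.

**Theorem 4.** *Let $f$ be tame and let $\{f\le f(x_0)\}$ be bounded. Then the limits exist, and $x_\alpha$ is critical for some $\alpha<\omega^{n+1}$.*

**Proof:** 1) The sequence is constant after a critical point. So let $\lambda$ be a countable limit ordinal such that all $x_\alpha$, $\alpha<\lambda$, are defined and non-critical. Their values decrease strictly to some $c$. By (3), (4) and concavity of $\kappa$, for all sufficiently large $\alpha<\lambda$ and $\beta=\alpha+1$,

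$$\gamma\|x_\beta-x_\alpha\|\le\kappa(f(x_\alpha)-c)-\kappa(f(x_\beta)-c).$$

By transfinite induction this holds for all $\beta$ with $\alpha\le\beta<\lambda$. Hence $x_\lambda$ exists.

2) The map $g(\cdot)$ of Algorithm 1 is definable. Put $Z_0=\mathbb R^n$, and let $Z_{k+1}$ be the closure of the set of discontinuities of $g|_{Z_k}$. By cell decomposition, $\dim Z_k\le n-k$. We claim that if $\alpha$ is a positive countable multiple of $\omega^k$ and $x_\alpha$ is not critical, then $x_\alpha\in Z_k$.

This is clear for $k=0$. Assume it for $k$, and let $\alpha$ be such a multiple of $\omega^{k+1}$. It is the limit of an increasing sequence $\alpha_l$ of positive multiples of $\omega^k$. The points $x_{\alpha_l}$ are not critical, so they lie in $Z_k$, and so does their limit $x_\alpha$.

Suppose $x_\alpha\notin Z_{k+1}$. Then $g(x_{\alpha_l})\to g(x_\alpha)\ne0$. Some stepsize $\tau=\theta^p\bar t$ passes the Armijo test at $x_\alpha$ with strict inequality. By continuity it passes at $x_{\alpha_l}$ for large $l$. The steps from these points then decrease $f$ by at least $\gamma\tau\|g(x_{\alpha_l})\|^2$, which is bounded away from $0$. This is impossible, and the claim follows.

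3) If none of the points $x_{\omega^n},x_{\omega^n\cdot2},x_{\omega^n\cdot3},\dots$ were critical, they would be distinct elements of the finite set $Z_n$. □

## 12 Conclusion

Near a generic ridge point, sufficient decrease makes the stepsizes summable, so that the iterates can hardly move along the ridge. For piecewise smooth functions, the decisions of backtracking are too few to compensate for this along linearly convergent runs, and in codimension one there are no other convergent runs. A small Armijo constant and a random starting point change neither fact. It remains to decide whether the whole basin of attraction is null in every codimension.
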